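# Sketch-and-Reuse: The Lifetime of a Random Sketch in Restarted Krylov Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restarted sketched Krylov methods for $f(A)b$ often draw one sketching matrix with $s$ rows and reuse it in every cycle of length $m$. The later Krylov subspaces then depend on the sketch, so oblivious embedding guarantees do not apply. We determine how long the sketch lasts. For $m\ge2$, an $\varepsilon$-embedding of the first $k$ subspaces requires order $km/\varepsilon^2$ rows in the worst case, whatever the distribution of the sketch. This is as many as without restarting. Beyond this point, a Gaussian sketch deteriorates at a controlled rate. For $s\ge4m$ and $k\le s/4$, its worst-case distortion is exponential in $km/s$, up to a logarithmic factor in the exponent that disappears when $s=O(m)$. This yields convergence bounds long after the unrestarted Krylov subspace has met the kernel of the sketch. Finally, for every $m\ge3$ we construct positive real matrices, with conditioning independent of $s$, on which the restarted sketched harmonic Arnoldi method converges to a wrong vector with probability tending to one.

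## 1. Introduction

This paper studies restarted Krylov methods for $f(A)b$, with $A\in\mathbb R^{N\times N}$, in which a single random matrix $S\in\mathbb R^{s\times N}$ serves all restart cycles. Güttel, Liu, and Nyman [12] use this design in their restarted sketched Arnoldi (sArnoldi) and sketched harmonic Arnoldi (sHmArnoldi) methods. It also appears in [11, 18]. The convergence theorem [12, Theorem 5.4] assumes that

$$
(1-\varepsilon)\|x\|^2\le\|Sx\|^2\le(1+\varepsilon)\|x\|^2 \tag{1.1}
$$

on the Krylov subspace of every cycle. For restart length $m$, order $m/\varepsilon^2$ rows suffice in the first cycle. Every later starting vector, however, has been computed from $S$. We ask for how many cycles (1.1) survives, and what happens afterwards.

There are two elementary ways to avoid this dependence. One changes the algorithm by redrawing $S$ in each cycle, as in [19]. The other embeds the unrestarted subspace $\mathcal K_{km+1}(A,b)$, which contains the first $k$ cycles. The second argument says nothing once $km\ge s$. For the choice $s=4m$ of [12] this happens in the fourth cycle, whereas the experiments there use up to 19 cycles.

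Adaptive inputs to sketches have been studied in theoretical computer science. An adversary who chooses inputs in response to earlier answers can defeat linear sketches [13, 1, 5]. For the standard norm estimator, order $s$ queries suffice [3, 4]. Conversely, a Gaussian sketch can withstand order $s$ queries whose sketches are revealed in full [17, Section 5.1.1], which amounts to order $s/m$ cycles. These results do not settle our question. Here $A$ and $b$ are fixed before $S$ is drawn, and the only feedback is the restart vector.

We obtain three results.

1. Assumption (1.1) holds for $k$ cycles with $s$ of order $km/\varepsilon^2$, and no distribution of sketches does better, even for $A$ arbitrarily close to the identity (Theorem 3.2).
2. Put $\tau=km/s$. For a Gaussian sketch with $s\ge4m$ and $k\le s/4$, the logarithm of the distortion is $O\big((1+\tau)\log(2+\min\{\tau,s/m\})\big)$ with high probability, for every nondegenerate input (Theorem 4.5). It reaches order $\tau$ for symmetric positive definite matrices with condition number arbitrarily close to one (Theorem 3.4). For $s=4m$, the worst-case distortion is therefore $e^{\Theta(k)}$.
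3. The sHmArnoldi method contracts for as long as its unsketched contraction factor outweighs this distortion (Corollary 5.1). Later it can stagnate forever, and no sketching dimension depending only on $m$ and the conditioning of $A$ prevents this (Theorem 5.5).

The lower bounds follow the tradition of constructing matrices with prescribed Krylov behavior [10, 16], with the difference that the matrix may not depend on the sketch. Our matrices make the restarted method perform block coordinate descent on $\|Sx\|$. The upper bound uses a Kac–Rice type formula (cf. [2]): conditioning on the history weights the Gaussian density by determinants, and this weight has low degree in each single column of $S$.

Section 2 describes the methods. Sections 3 and 4 prove the lower and upper bounds, and Section 5 treats convergence and stagnation. Section 6 concludes.

All data are real, arithmetic is exact, and no stopping test is applied. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $C,c$ denote positive absolute constants. A *Gaussian sketch* is $S=G/\sqrt s$, where $G$ has independent standard normal entries. Vectors are *$S$-orthogonal* if their sketches are orthogonal. If $S$ is injective on a subspace $\mathcal T$, then $\Pi_{\mathcal T}x$ is the minimizer of $\|S(x-y)\|$ over $y\in\mathcal T$. We use two standard facts.

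- **(F1)** The singular values of an $s\times n$ standard normal matrix lie between $\sqrt s-\sqrt n-t$ and $\sqrt s+\sqrt n+t$, each bound failing with probability at most $e^{-t^2/2}$ [7, Theorem II.13].
- **(F2)** If $X$ has the distribution $\chi^2_d$ or $\mathrm{Beta}(d/2,d'/2)$, then $\mathbb P(X\le\beta\,\mathbb EX)\le(e\beta)^{d/2}$ for $0<\beta<1$; see [6, Lemma 2.2].

## 2. Restarting with a reused sketch

This section expresses both methods in terms of subspaces and identifies the mechanism behind the lower bounds.

### 2.1. The restart vectors

Let $A$ be nonsingular and $r_0=b$. In cycle $j\ge1$, write $r=r_{j-1}$ and set

$$
(U_j,w_j)=\begin{cases}\big([r,Ar,\dots,A^{m-1}r],\ A^mr\big)&\text{for sArnoldi},\\ \big([Ar,\dots,A^mr],\ r\big)&\text{for sHmArnoldi}.\end{cases}
$$

The next restart vector is defined by

$$
r_j=w_j-U_jy_j,\qquad U_j^\top S^\top Sr_j=0. \tag{2.1}
$$

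Put $\mathcal U_j=\operatorname{range}U_j$ and $\mathcal V_j=\mathcal K_{m+1}(A,r_{j-1})$. The cycle is *regular* if $\dim S\mathcal V_j=m+1$. In that case $r_j$ spans the unique line in $\mathcal V_j$ that is $S$-orthogonal to $\mathcal U_j$. This line depends continuously on the two subspaces.

Up to scaling, $r_j$ is the restart vector of [12, Algorithm 4.4], and it does not depend on $f$. For sHmArnoldi it is the residual of restarted sketched GMRES, so $A^{-1}r_j$ is the error for $f(z)=1/z$.

For a given $k$, we call $(A,b)$ *nondegenerate* if $\dim\mathcal K_{km+1}(A,b)=km+1$. The *distortion* $\Lambda(\mathcal V)$ is the smallest $\Lambda\in[1,\infty]$ such that $\|x\|/\Lambda\le\|Sx\|\le\Lambda\|x\|$ on $\mathcal V$. We write

$$
\Lambda_k=\max_{1\le j\le k}\Lambda(\mathcal V_j),\qquad \tau=km/s.
$$

### 2.2. Two cycles perform one projection

The following observation is related to the two-cycles of restarted Krylov methods studied by Forsythe [8].

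**Lemma 2.1 (Returning to the starting vector).** *Let $\dim\mathcal T=m-1$, let $\mathcal V=\operatorname{span}\{x,e\}+\mathcal T$, and suppose that $\dim S\mathcal V=m+1$. Put*

$$
\rho=e-\Pi_{\operatorname{span}\{x\}+\mathcal T}\,e,\qquad x^+=x-\Pi_{\mathcal T}x.
$$

*Then $x^+$ spans the line in $\mathcal V$ that is $S$-orthogonal to $\operatorname{span}\{\rho\}+\mathcal T$. If $\langle Se,Sx^+\rangle\ne0$, then also $\operatorname{span}\{\rho,e\}+\mathcal T=\mathcal V$.*

*Proof.* The vector $x^+$ is nonzero and $S$-orthogonal to $\mathcal T$. It lies in $\operatorname{span}\{x\}+\mathcal T$, so it is $S$-orthogonal to $\rho$. The last claim follows from

$$
\rho=e-\Pi_{\mathcal T}e-\frac{\langle Se,Sx^+\rangle}{\|Sx^+\|^2}\,x^+.\qquad\square
$$

Let $\mathcal T_1,\mathcal T_2,\dots$ be mutually orthogonal subspaces of dimension $m-1$, all orthogonal to a unit vector $u$. Define

$$
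x_0=u,\qquad x_j=x_{j-1}-d_j,\qquad d_j=\Pi_{\mathcal T_j}x_{j-1}. \tag{2.2}
$$

This is block coordinate descent for $\|Sx\|$; cf. [15]. For a Gaussian sketch, $S\mathcal T_j$ is a uniformly distributed subspace independent of $Sx_{j-1}$. Hence

$$
\mathbb E\|Sx_j\|^2=\Big(1-\frac{m-1}{s}\Big)^j,\qquad\text{whereas}\qquad\|x_j\|\ge\langle x_j,u\rangle=1. \tag{2.3}
$$

## 3. Lower bounds

This section realizes (2.2) by matrices that are independent of $S$. Throughout, $s>m\ge2$. Convergence in probability is metrizable, so iterated limits can be replaced by a single diagonal sequence. We do this without further comment.

### 3.1. The sketching dimension

Given vectors $u_0,\dots,u_{km}$, define the *ideal process* by $\rho_0=u_0$ and

$$
\begin{gathered}
\mathcal U_j^\circ=\operatorname{span}\{\rho_{j-1},u_{(j-1)m+1},\dots,u_{jm-1}\},\\
\mathcal V_j^\circ=\mathcal U_j^\circ+\operatorname{span}\{u_{jm}\},\qquad \rho_j=u_{jm}-\Pi_{\mathcal U_j^\circ}u_{jm}.
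\end{gathered}
$$

It is regular if $\dim S\mathcal V_j^\circ=m+1$ for all $j\le k$.

**Lemma 3.1 (Prescribing the Krylov subspaces).** *Let $S$ be random, let $N>km$, and fix $u_0,\dots,u_{km}\in\mathbb R^N$. There is a sequence of nondegenerate pairs $(A,b)$ with $A\to I$ that has the following property for both methods. On the event that the ideal process is regular, $\mathcal V_j\to\mathcal V_j^\circ$ in probability for all $j\le k$.*

*Proof.* A regular ideal process depends continuously on the $u_i$, so we may assume that they are linearly independent. Let $n=km$, and define $Z_tu_i=t^{n-i}u_{i+1}$ for $i<n$. Let $Z_t$ vanish on $u_n$ and on the orthogonal complement of all the $u_i$. Take $A=I+Z_t$ and $b=u_0$, and let $t\to0$.

If $x(t)\in\operatorname{span}\{u_0,\dots,u_i\}$ converges to a vector whose $u_i$-coefficient is $1$, then $t^{i-n}Z_tx(t)\to u_{i+1}$. Suppose that a multiple of $r_{j-1}$ converges to $\rho_{j-1}$. Then multiples of $Z_t^ir_{j-1}$ converge to $u_{(j-1)m+i}$ for $1\le i\le m$. Thus $\mathcal V_j\to\mathcal V_j^\circ$ and $\mathcal K_m(A,r_{j-1})\to\mathcal U_j^\circ$. Since $A\to I$, we obtain $\mathcal U_j\to\mathcal U_j^\circ$ for both methods. Hence a multiple of $r_j$ converges to $\rho_j$. $\square$

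**Theorem 3.2 (Sketching dimension for $k$ cycles).** *Let $0<\varepsilon\le1/4$ and $0<\eta<1$, let $k\ge4$ be even, and consider either method.*

*(i) If $S$ is Gaussian and $s\ge36(km+1)/\varepsilon^2$, then for every $(A,b)$, (1.1) holds on $\mathcal V_1,\dots,\mathcal V_k$ with probability at least $1-2e^{-km/2}$.*

*(ii) Let $S$ have any distribution, let $N\ge10^4ks$, and let $s<c\,km/\varepsilon^2$. Then there is a nondegenerate pair with $\|A-I\|\le\eta$ for which, with probability greater than $1/2$, (1.1) fails on one of $\mathcal V_1,\dots,\mathcal V_k$.*

*Proof.* Part (i) is (F1) applied to $\mathcal K_{km+1}(A,b)$. For (ii), suppose that no such pair exists. We show that $s\ge c\,km/\varepsilon^2$.

*Step 1: reduction to (2.2).* Let $J=k/2$. Draw a uniformly distributed orthonormal frame $[u,e,T_1,\dots,T_J]$, where $T_j$ has $m-1$ columns spanning $\mathcal T_j$. Put $e_1=e$ and $e_j=u$ for $j\ge2$. Run the ideal process on the list that starts with $u$ and then contains each block $(T_j,e_j)$ twice in succession. By Lemma 2.1, the process is regular and its subspaces in cycles $2j-1$ and $2j$ equal

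$$
\mathcal W_j=\operatorname{span}\{x_{j-1},e_j\}+\mathcal T_j,
$$

provided that $\dim S\mathcal W_j=m+1$ and $\langle Se_j,Sx_j\rangle\ne0$ for all $j$.

For fixed $S$ of rank greater than $m$, these conditions hold for almost every frame. Indeed, they involve only the sketched frame. Since $N\ge s+2+J(m-1)$, its columns have a joint density on $\operatorname{range}S$, so we may check the conditions for independent Gaussian vectors in this range. Then $Sx_j$ is the projection of $Sx_{j-1}$ onto a uniformly random proper subspace of dimension at least two. Its direction has a density given the past, so it is almost surely neither parallel nor orthogonal to $Su$ or $Se$.

Condition (1.1) is closed under limits of subspaces, and on $\mathcal V_1$ it forces $\operatorname{rank}S>m$. By Lemma 3.1 and Fubini's theorem, we can therefore fix $S$ such that the event

$$
\mathcal E=\{\text{(1.1) holds on }\mathcal W_1,\dots,\mathcal W_J\}
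$$

has probability at least $1/2$ over the frame.

*Step 2: on $\mathcal E$ the steps are short.* Let $j\le J-1$ and $z=u-x_j=d_1+\dots+d_j$. Then $z\perp u$, and both vectors lie in $\mathcal W_{j+1}$. The Pythagorean theorem and (1.1) give

$$
\begin{aligned}
(1-\varepsilon)\|z\|^2&\le\sum_{i\le j}\|Sd_i\|^2=\|Su\|^2-\|Sx_j\|^2\\
&=2\langle Su,Sz\rangle-\|Sz\|^2\le2\varepsilon\|z\|-(1-\varepsilon)\|z\|^2.
\end{aligned}
$$

Consequently,

$$
\Big(\sum_{i\le j}\|d_i\|^2\Big)^{1/2}=\|u-x_j\|\le\frac{4\varepsilon}{3}\le\frac13. \tag{3.1}
$$

*Step 3: few rows force long steps.* Let $P$ project onto the left singular vectors of $S$ whose squared singular values are below $N/(100s)$. Then $\mathbb E\|PSu\|^2\le1/100$, so $\|PSu\|\le1/5$ with probability at least $3/4$. Assume this and $\mathcal E$, and let $0\le j\le J-2$. By (3.1),

$$
\|(I-P)Sx_j\|\ge\sqrt{3/4}-\tfrac15-\tfrac13\sqrt{5/4}>\tfrac14,\qquad\text{so}\qquad\|S^\top Sx_j\|^2\ge\frac{N}{1600s}.
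$$

We have $\|Sx_j\|^2\le\|Su\|^2\le5/4$. Hence the projection of $S^\top Sx_j$ onto each of $\operatorname{span}\{u,e\},\mathcal T_1,\dots,\mathcal T_j$ has squared norm at most $25/16$. These contributions total at most $k\le N/(10^4s)$. The remaining component $g_j$ therefore satisfies $\|g_j\|^2\ge N/(2000s)$. The normal equations for $d_{j+1}$ and (1.1) give $\|d_{j+1}\|\ge\frac45\|T_{j+1}^\top g_j\|$.

Without any conditioning on $\mathcal E$, the vector $g_j$ is determined by $u,e,T_1,\dots,T_j$, and $T_{j+1}$ is uniform in their orthogonal complement. By (F2), the inequality

$$
\|T_{j+1}^\top g_j\|^2\ge\frac{m-1}{1000N}\|g_j\|^2
$$

fails with probability at most $\sqrt{e/1000}<0.053$. By Markov's inequality, it holds for at least half of the indices $j$ with probability at least $0.89$. Since $1/2-1/4-0.11>0$, some frame has all the required properties. For this frame,

$$
\frac{16}{9}\varepsilon^2\ge\sum_{i=1}^{J-1}\|d_i\|^2\ge\frac{16}{25}\cdot\frac{J-1}{2}\cdot\frac{m-1}{2\cdot10^6\,s}.
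$$

As $J-1\ge k/4$ and $m-1\ge m/2$, the claim follows. $\square$

Part (ii) covers, in particular, the sparse sign matrices used in [12].

### 3.2. Symmetric positive definite matrices

Nonnormality is not needed to realize (2.2). Split the coordinates of $\mathbb R^{1+Jm}$ into a first coordinate, with unit vector $u$, and $J$ blocks of size $m$. In block $j$, let $e_j$ be the first unit vector and let the others span $\mathcal T_j$.

**Lemma 3.3 (Diagonal realization).** *Let $S$ be Gaussian and $J\ge1$. There is a sequence of pairs $(Z,b)$, where $Z$ is diagonal with distinct nonnegative entries and $b$ has no zero entry, with the following property. For the sArnoldi recursion applied to $(Z,b)$, the first $2J$ cycles are regular with probability tending to one, and in probability*

$$
\mathcal U_{2J-1}\to\operatorname{span}\{x_{J-1}\}+\mathcal T_J,\qquad\operatorname{span}\{r_{2J}\}\to\operatorname{span}\{x_J\}.
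$$

*Proof.* We use induction, starting from $Z=(0)$ and $b=u$ with no cycles. Let $(Z,b)$ be a pair for $J-1$. Work on the event that its first $2J-2$ cycles are regular, and let $r$ be their output. Put $d=(2J-2)m$ and $D=\operatorname{diag}(\mu,1,2,\dots,m-1)$ with $0<\mu<1$. With $\mathbf 1$ the vector of ones, define

$$
Z_t=Z\oplus t^{-1}D,\qquad b_t=b\oplus t^{d+1/2}D^{-d}\mathbf 1.
$$

Let $t\to0$. For $i\le d$ we have $Z_t^ib_t\to Z^ib\oplus0$, so the vectors $y_1,\dots,y_{2J-2}$ converge to those of $(Z,b)$. Thus $r_{2J-2}=p_t(Z_t)b_t$, where $p_t$ is monic of degree $d$ with convergent coefficients. It follows that

$$
r_{2J-2}=(r+o(1))\oplus t^{1/2}(\mathbf 1+o(1)),\qquad t^{i-1/2}Z_t^ir_{2J-2}\to0\oplus D^i\mathbf 1\quad(i\ge1).
$$

Hence $\mathcal V_{2J-1}\to\mathcal V:=\operatorname{span}\{r\}\oplus\mathbb R^m$, on which $S$ is almost surely injective, and

$$
\mathcal U_{2J-1}\to\operatorname{span}\{r,D\mathbf 1,\dots,D^{m-1}\mathbf 1\}.
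$$

As $\mu\to0$, the last subspace tends to $\operatorname{span}\{r\}+\mathcal T_J$. In this iterated limit, a multiple of $r_{2J-1}$ tends to $\rho=e_J-\Pi_{\operatorname{span}\{r\}+\mathcal T_J}e_J$. Because $Se_J$ is an independent Gaussian vector, almost surely $\rho$ has nonzero coordinates along $r$ and along every unit vector of the new block.

Now $tZ_t\to0\oplus D$, and this matrix has $m+1$ distinct eigenvalues on $\mathcal V$. In the same iterated limit, therefore,

$$
\mathcal V_{2J}\to\mathcal V,\qquad\mathcal U_{2J}\to\mathcal K_m\big(0\oplus D|_{\mu=0},\rho\big)=\operatorname{span}\{\rho\}+\mathcal T_J.
$$

By Lemma 2.1, a multiple of $r_{2J}$ tends to $r-\Pi_{\mathcal T_J}r$. Finally, let $(Z,b)$ run through its sequence, so that $\operatorname{span}\{r\}\to\operatorname{span}\{x_{J-1}\}$. $\square$

**Theorem 3.4 (Exponential growth of the distortion).** *Let $S$ be Gaussian, let $k\ge2$ be even, and let $0<\eta<1$. There are a diagonal matrix $A$ with spectrum in $[1,1+\eta]$ and a vector $b$ such that, for either method and with probability at least $1-\eta$,*

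$$
\|Sr_k\|^2\le\frac2\eta\Big(1-\frac{m-1}{s}\Big)^{k/2}\|r_k\|^2.
$$

*In particular, $\log\Lambda_k\ge\tau/8-\frac12\log(2/\eta)$.*

*Proof.* By (2.3) and Markov's inequality, $x_{k/2}$ satisfies the strict inequality with probability at least $1-\eta/2$. Choose $(Z,b)$ far along the sequence of Lemma 3.3, and put $A=I+hZ$. The sArnoldi subspaces of $A$ are those of $Z$. As $h\to0$, the sHmArnoldi subspaces converge to them, by induction over the cycles. A sufficiently small $h$ gives the claim. $\square$

Appending further distinct eigenvalues with sufficiently small entries of $b$ makes this pair nondegenerate.

## 4. Upper bound on the distortion

This section shows that the growth in Theorem 3.4 is essentially the fastest possible. We assume that $S=G/\sqrt s$ is Gaussian, $m\ge1$, $s\ge4m$, $1\le k\le s/4$, and $(A,b)$ is nondegenerate. Write $\mathcal R_j=\operatorname{span}\{r_0,\dots,r_j\}$.

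### 4.1. The distribution of the sketch given the history

**Lemma 4.1 (Polynomial weights).** *Let $q$ be a polynomial of degree at most $d$ in a standard normal vector. For every event $\mathcal B$,*

$$
\mathbb E\big[|q|\mathbf 1_{\mathcal B}\big]\le3^d\,\mathbb P(\mathcal B)^{1/2}\,\mathbb E|q|.
$$

*Proof.* Gaussian hypercontractivity gives $\|q\|_4\le3^{d/2}\|q\|_2$ [14, Chapter 5]. Together with $\|q\|_2\le\|q\|_1^{1/3}\|q\|_4^{2/3}$, this yields $\|q\|_2\le3^d\|q\|_1$. Apply the Cauchy–Schwarz inequality. $\square$

To obtain densities, we temporarily replace the second equation of (2.1) by

$$
U_j^\top G^\top Gr_j=\sigma\|Gb\|\,\zeta_j, \tag{4.1}
$$

where $\sigma\ge0$ and the $\zeta_j$ are independent standard normal vectors in $\mathbb R^m$. Note that $U_j$ and $r_j$ are functions of $y_1,\dots,y_j$ alone.

**Lemma 4.2 (Joint density).** *For every $\sigma\ge0$, almost surely the first $k$ cycles are regular and $r_j=p_j(A)b$ with $\deg p_j=jm$. For $\sigma>0$, the joint density of $(G,y_1,\dots,y_j)$ is proportional to*

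$$
e^{-\|G\|_F^2/2}\prod_{i=1}^j\frac{\Delta_i(G)}{\|Gb\|^m}\exp\Big(-\frac{\|U_i^\top G^\top Gr_i\|^2}{2\sigma^2\|Gb\|^2}\Big),\qquad\Delta_i(G)=\det(U_i^\top G^\top GU_i). \tag{4.2}
$$

*Proof.* Let $v_0,\dots,v_{km}$ be the orthonormal Arnoldi basis of $(A,b)$. Suppose that $\deg p_{j-1}=(j-1)m$ and $Gr_{j-1}\ne0$. The vector $r_{j-1}$ depends on $G$ only through $Gv_0,\dots,Gv_{(j-1)m}$. For $1\le i\le m$, the vector $GA^ir_{j-1}$ contains a nonzero multiple of the new Gaussian vector $Gv_{(j-1)m+i}$. So cycle $j$ is almost surely regular, and $Gr_j\neq0$.

For sArnoldi the degree then increases by $m$. For sHmArnoldi we need the last entry of $y_j$ to be nonzero. If $\sigma=0$, this entry vanishes only when $GA^mr_{j-1}$ lies in a hyperplane determined by the earlier vectors, which has probability zero. If $\sigma>0$, then $y_j$ has a density.

Finally, given $G$ and $y_1,\dots,y_{i-1}$, the left side of (4.1) for cycle $i$ is affine in $y_i$, with Jacobian of modulus $\Delta_i(G)$. Multiplying the conditional densities gives (4.2). $\square$

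The weight $\prod_i\Delta_i$ has total degree $2jm$, which may be much larger than $s$. Its degree in a single column of $G$, however, is at most $2j$.

**Lemma 4.3 (New directions).** *There is an absolute constant $\theta\in(0,e^{-4})$ with the following property. Let $\sigma>0$ and $0\le j<k$. Let $\mathcal F\perp\mathcal R_j$ be a subspace of dimension at most $s/4$ determined by $y_1,\dots,y_j$. Let $P_j$ be the orthogonal projector onto $(G\mathcal R_j)^\perp$. With probability at least $1-2e^{-3s}$,*

$$
\|P_jSx\|\ge\theta\|x\|\qquad\text{for all }x\in\mathcal F.
$$

*Proof.* Condition on $y_1,\dots,y_j$, and fix a unit vector $x\in\mathcal F$. Condition further on $G(I-xx^\top)$, which determines $P_j$, and on $(I-P_j)Gx$. What remains is $g=P_jGx$, which ranges over a space of dimension $s-j-1\ge3s/4$.

For $i\le j$, the vector $Gr_i$ does not depend on $g$ and is orthogonal to it. So neither $\|Gb\|$ nor $G^\top Gr_i$ depends on $g$. By the Cauchy–Binet formula, $\Delta_i$ is the sum of the squared $m\times m$ minors of $GU_i$. The matrix $GU_i$ is a fixed matrix plus the rank-one term $g\,x^\top U_i$, so each minor is affine in $g$.

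By (4.2), the conditional law of $g$ is thus the standard normal law weighted by a nonnegative polynomial of degree at most $2j\le s/2$. Lemma 4.1, (F1), and (F2) give

$$
\mathbb P(\|g\|>5\sqrt s)\le3^{s/2}e^{-4s},\qquad\mathbb P(\|g\|\le2\theta\sqrt s)\le3^{s/2}(4\theta)^{3s/8}.
$$

Apply the first bound on a $1/2$-net of the unit sphere of $\mathcal F$, which can be chosen with at most $5^{s/4}$ points. Except with probability $e^{-3s}$, the norm of $P_jS$ on $\mathcal F$ is then at most $10$.

Apply the second bound on a $\theta/10$-net with at most $(30/\theta)^{s/4}$ points. The total failure probability is at most $(3^44^330^2\theta)^{s/8}$, which is below $e^{-3s}$ for a small absolute $\theta$. Outside these two events, $\|P_jSx\|\ge2\theta-10\cdot\theta/10=\theta$ for every unit vector $x\in\mathcal F$. $\square$

**Lemma 4.4 (Old directions).** *Let $\sigma>0$, and let $Q$ be an orthonormal basis of $\mathcal R_k$. Then $\|SQ\|_F^2\le16(k+1)$ with probability at least $1-e^{-3s}$.*

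*Proof.* Condition on $y_1,\dots,y_k$, and let $Q_\perp$ complete $Q$ to an orthogonal matrix. Write $G=tYQ^\top+HQ_\perp^\top$ with $t>0$ and $\|Y\|_F=1$, and condition on $Y$ as well. Since $b,r_i\in\mathcal R_k$, the norm $\|Gb\|$ is proportional to $t$, and $U_i^\top G^\top Gr_i/\|Gb\|$ is linear in $(t,H)$. By (4.2), the density of $(t,H)$ is proportional to

$$
t^{s(k+1)-1-km}\,e^{-\mathcal Q(t,H)/2}\,\Delta(t,H).
$$

Here $\mathcal Q$ is a quadratic form with $\mathcal Q\ge t^2+\|H\|_F^2$, and $\Delta$ is a nonnegative homogeneous polynomial of degree $2km$.

Completing the square and integrating out $H$ leaves a density proportional to $t^{s(k+1)-1-km}q_0(t)e^{-\beta t^2/2}$. Here $\beta\ge1$, and $q_0$ is a nonnegative even polynomial of degree at most $2km$. Therefore $\sqrt\beta\,t$ is distributed as the modulus of a standard normal variable weighted by $|q|$, for a polynomial $q$ of degree at most $d=2s(k+1)$. Lemma 4.1 gives

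$$
\mathbb P(t^2>8d)\le3^d(2e^{-4d})^{1/2}\le e^{-3s}.
$$

Since $\|SQ\|_F^2=t^2/s$, the claim follows. $\square$

### 4.2. Growth of the distortion

**Theorem 4.5 (Distortion of a reused Gaussian sketch).** *Let $S$ be Gaussian, $s\ge4m$, and $k\le s/4$, and let $(A,b)$ be nondegenerate. For either method, with probability at least $1-e^{-s}$,*

$$
\log\Lambda_k\le C(1+\tau)\log\big(2+\min\{\tau,s/m\}\big), \tag{4.3}
$$

*and*

$$
\Lambda(\mathcal V_{j+1})\le C(1+\sqrt\tau)\,\Lambda(\mathcal R_j)\qquad\text{for }0\le j<k. \tag{4.4}
$$

*Proof.* First let $\sigma>0$. Put $\ell=\lfloor s/(4m)\rfloor\ge s/(8m)$. For $j<k$, let $\mathcal F_j$ be the orthogonal projection of $\mathcal K_{m\min\{\ell,k-j\}+1}(A,r_j)$ onto $\mathcal R_j^\perp$. This subspace is determined by $y_1,\dots,y_j$ and has dimension at most $\ell m\le s/4$. The subspace $\mathcal R_j\oplus\mathcal F_j$ contains every $\mathcal V_i$ with $j<i\le\min\{j+\ell,k\}$.

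Assume the conclusions of Lemma 4.3 for all $\mathcal F_j$ and of Lemma 4.4. Assume also that $\|Sb\|\ge\theta\|b\|$, and that $S$ has norm at most $4+\sqrt\tau$ on $\mathcal K_{km+1}(A,b)$. By (F1) and (F2), the total failure probability is at most $(2k+3)e^{-3s}\le e^{-s}$.

For a subspace $\mathcal X$, let $\nu(\mathcal X)=\sup_{0\ne x\in\mathcal X}\|x\|/\|Sx\|$. Let $\mathcal F\subseteq\mathcal F_j$ be a subspace on which $S$ has norm at most $M$, and let $x=x'+x''$ with $x'\in\mathcal R_j$ and $x''\in\mathcal F$. Then

$$
\theta\|x''\|\le\|P_jSx''\|\le\|Sx\|,\qquad\|x'\|\le\nu(\mathcal R_j)\big(\|Sx\|+M\|x''\|\big).
$$

It follows that

$$
1+\nu(\mathcal R_j\oplus\mathcal F)\le\frac{2+M}{\theta}\big(1+\nu(\mathcal R_j)\big). \tag{4.5}
$$

Taking $\mathcal F=\mathcal F_j$ and $M=4+\sqrt\tau$ proves (4.4).

Now divide the cycles into $n=\lceil k/\ell\rceil\le1+8\tau$ windows of length at most $\ell$. For $1\le i<n$, let $M_i$ be the norm of $S$ on $\mathcal R_{i\ell}\cap\mathcal R_{(i-1)\ell}^\perp$, which is a subspace of $\mathcal F_{(i-1)\ell}$. Apply (4.5) to these subspaces in turn, and once more for the window containing $j$. This gives

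$$
\nu(\mathcal V_j)\le(1+\theta^{-1})\,\theta^{-n}\,(6+\sqrt\tau)\prod_{i<n}(2+M_i)\qquad(j\le k).
$$

Each $M_i$ is at most $4+\sqrt\tau$. Moreover, the subspaces defining the $M_i$ are mutually orthogonal, so Lemma 4.4 gives

$$
\frac1n\sum_{i<n}M_i^2\le\frac{16(k+1)}{n}\le32\ell\le\frac{8s}{m}.
$$

By the arithmetic–geometric mean inequality, the product is at most $\big(2+\min\{4+\sqrt\tau,\sqrt{8s/m}\}\big)^n$. This proves (4.3).

Finally, let $\sigma\to0$ with $G$ and the $\zeta_j$ fixed. By Lemma 4.2, the subspaces $\mathcal V_j$ and $\mathcal R_j$ converge almost surely to those of the unperturbed method. The bounds do not depend on $\sigma$, so Fatou's lemma transfers them to $\sigma=0$. $\square$

For $s=O(m)$, Theorems 3.4 and 4.5 agree up to the constant in the exponent. Inequality (4.4) also locates the damage: a cycle can be distorted by much more than $1+\sqrt\tau$ only if the span of the previous restart vectors is already distorted.

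## 5. Convergence analysis

This section considers the restarted sHmArnoldi method, whose restart vectors are residuals.

### 5.1. Convergence beyond the embedding regime

Let $\alpha\in(0,1)$ be such that $m$ steps of GMRES reduce every residual norm at least by the factor $\alpha$. For positive real $A$, one may use the factor $\alpha_m=(1-\delta\delta')^{m/2}$ of [9, Lemma 6.3]. Here $\delta$ and $\delta'$ are the distances from the origin to the numerical ranges of $A$ and $A^{-1}$.

**Corollary 5.1 (Convergence with a reused sketch).** *Under the assumptions of Theorem 4.5, suppose that*

$$
1+\frac{km}{s}\le c\,\frac{\log(1/\alpha)}{\log(s/m)}.
$$

*Then, with probability at least $1-e^{-s}$, $\|r_j\|\le\alpha^{j/2}\|b\|$ for all $j\le k$.*

*Proof.* For small $c$, (4.3) gives $\Lambda_k^2\le\alpha^{-1/2}$. Let $\hat r\in\mathcal V_j$ be the GMRES residual obtained from $r_{j-1}$. Since $r_j$ minimizes the sketched residual norm,

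$$
\|r_j\|\le\Lambda_k\|Sr_j\|\le\Lambda_k\|S\hat r\|\le\Lambda_k^2\,\alpha\|r_{j-1}\|.\qquad\square
$$

For $s=4m$, large $m$, and $\delta\delta'$ bounded below, the corollary covers order $m$ cycles, while embedding the unrestarted subspace covers at most three.

The bound extends to Stieltjes functions of positive real matrices on the event that the sketched harmonic Ritz values lie in the open right half-plane. On that event, the proof of [12, Theorem 5.4] bounds the error after $j$ cycles by a constant times $\|r_j\|$, without using (1.1).

### 5.2. Stagnation

Failure of (1.1) does not by itself prevent convergence. To prove that convergence can fail, we need a stagnation point that attracts the iteration.

For square matrices $M_1,\dots,M_m$ and a symmetric matrix $W$, put $K(z)=[M_1z,\dots,M_mz]$ and consider

$$
z\mapsto z^+=z-K(z)y(z),\qquad y(z)=\big(K(z)^\top WK(z)\big)^{-1}K(z)^\top Wz. \tag{5.1}
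$$

The sHmArnoldi method is the case $M_i=A^i$, $W=S^\top S$. Call the data $(M_1,\dots,M_m,W,z)$ *trapped* if the iteration from $z$ is defined and converges to a point $z_*$ with two properties:

- $K(z_*)^\top WK(z_*)$ is nonsingular;
- $E=I-y'(z_*)K(z_*)$ has spectral radius less than one.

The first property implies $z_*\ne0$ and $y(z_*)=0$. Being trapped is unaffected by scaling $z$, changing coordinates, or replacing the $M_i$ by another basis of their span. It is also unaffected by restricting to a common invariant subspace containing $z$.

**Lemma 5.2 (Persistence of stagnation).** *The set of trapped data is open.*

*Proof.* Choose a norm on $\mathbb R^m$ in which $\|E\|<\omega<1$. There is a closed ball of some radius $R$ around $z_*$ such that, for all nearby $M_i$ and $W$ and all $z,\tilde z$ in the ball, $y$ is defined, $\|I-y'(\tilde z)K(z)\|\le\omega$, and $\|K(z)\|\le L$ for some constant $L$. If $z$ and $z^+$ lie in the ball, integrating $y'$ along the segment between them gives $\|y(z^+)\|\le\omega\|y(z)\|$. Also, $\|z^+-z\|\le L\|y(z)\|$.

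Hence an orbit stays in the ball and is trapped as soon as it reaches a point with $\|z-z_*\|<R/2$ and $L\|y(z)\|<(1-\omega)R/2$. The original orbit does so after finitely many steps. By continuity, so do all nearby orbits. $\square$

**Lemma 5.3 (A positive real matrix with prescribed moments).** *There are $B\in\mathbb R^{2m\times2m}$ with $B+B^\top\succ4I$ and a cyclic unit vector $\xi$ of $B$ such that*

$$
\xi^\top p(B)\xi=p(0)+3\big(p(2)-p(1)\big)\qquad\text{whenever }\deg p\le2m.
$$

*Proof.* Let $F$ be the lower shift matrix of order $2m-1$, let $e_1$ be the first unit vector of that size, and put $F_L=L(2I+F)$. Take

$$
B=\begin{bmatrix}3&h^\top\\e_1&F_L\end{bmatrix},\qquad\xi=\begin{bmatrix}1\\0\end{bmatrix}.
$$

The matrix $B$ is unreduced upper Hessenberg, so $\xi$ is cyclic. The identity holds for $\deg p\le1$.

For $j\ge2$, the moment $\xi^\top B^j\xi$ equals $h^\top F_L^{j-2}e_1$ plus a polynomial, independent of $L$, in the numbers $h^\top F_L^ie_1$ with $i<j-2$. The remaining conditions therefore take the form

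$$
h^\top(2I+F)^ie_1=\gamma_iL^{-i},\qquad0\le i\le2m-2,
$$

with $\gamma_i$ independent of $L$. This triangular system has a solution $h$ that stays bounded as $L\to\infty$. The symmetric part of $F_L$ is at least $LI$, so $B+B^\top\succ4I$ for large $L$. $\square$

Fix $B$ and $\xi$, which depend only on $m$. Consider the block diagonal matrix $A_0=I\oplus(2)\oplus B$, and let $v$ be the unit vector of its second block.

**Lemma 5.4 (Criterion for stagnation).** *There is $\eta_m>0$ with the following property. Let $r=x+av+\xi$, where $x\ne0$ lies in the first block, and let $X=[x+av,\ v,\ X_3]$, where $X_3$ consists of the unit vectors of the third block. If*

$$
|a|\ge1/\eta_m,\qquad\|X^\top S^\top SX-\operatorname{diag}(0,1,I)\|\le\eta_m,
$$

*then the sHmArnoldi iteration for $(A_0,S,r)$ is trapped.*

*Proof.* We use the following basis of the polynomials of degree at most $m$ that vanish at zero:

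$$
\psi_1(z)=\frac{z(z-1)}{2a},\qquad\psi_i(z)=z^i-(2^i-1)z\quad(2\le i\le m).
$$

For $i\ge2$ we have $\psi_i(1)=\psi_i(2)$. The range of $X$ is invariant under $A_0$. In the basis $X$, the vector $r$ is $z_*=(1,0,\xi)$, and the matrices $\psi_i(A_0)$ are

$$
M_1=\begin{bmatrix}0&0\\1&1/a\end{bmatrix}\oplus\frac{B(B-I)}{2a},\qquad M_i=\psi_i(1)I_2\oplus\psi_i(B)\quad(i\ge2).
$$

By Lemma 5.2, it suffices to treat the limiting data $1/a=0$ and $W=\operatorname{diag}(0,1,I)$.

For these data, $M_1z_*=(0,1,0)$ and $M_iz_*=(\psi_i(1),0,\psi_i(B)\xi)$ for $i\ge2$. Since $\xi$ is cyclic, the matrix $\Gamma=K(z_*)^\top WK(z_*)$ is nonsingular. For $i,l\ge2$, both $\psi_i$ and $\psi_i\psi_l$ vanish at $0$ and take equal values at $1$ and $2$. Lemma 5.3 therefore gives

$$
(M_iz_*)^\top Wz_*=0,\qquad(M_iM_lz_*)^\top Wz_*=0.
$$

These identities also hold when $i=1$ or $l=1$, because the third block of $M_1$ vanishes. The first says that $y(z_*)=0$. The second says that the derivative of $(M_iz)^\top Wz$ at $z_*$ in the direction $M_lz_*$ is $\Gamma_{il}$. Thus $y'(z_*)K(z_*)=I$ and $E=0$. $\square$

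The criterion asks for a long vector $x+av$ with a short sketch. The descent (2.2) produces one.

**Theorem 5.5 (Stagnation of the restarted sHmArnoldi method).** *For every $m\ge3$ there is a constant $M(m)$ with the following property. For every $s>m$ there are $N=O(s\log s)$, $A\in\mathbb R^{N\times N}$, and $b\in\mathbb R^N$ with*

$$
A+A^\top\succeq2I,\qquad\|A\|\le M(m),
$$

*such that, for a reused Gaussian sketch with $s$ rows,*

$$
\mathbb P\big(r_j\text{ converges to a nonzero vector as }j\to\infty\big)\to1\qquad(s\to\infty).
$$

*On this event, the approximations to $A^{-1}b$ converge to a wrong vector.*

*Proof.* Put $m'=m-1\ge2$ and $J=\lceil3s\log s/(m-2)\rceil$. Give the first block of $A_0$ the order $1+(J+1)m'$. Let $S'$ be the restriction of $S$ to this block, followed by the orthogonal projection onto $(Sv)^\perp$. Given $Sv$, it is a Gaussian sketch with $s-1$ rows, up to scaling and an isometry. It is independent of $(Sv)^\top S$ on the first block. We use (2.2) and Lemma 3.3 with the sketch $S'$ and restart length $m'$.

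*Step 1: a trapped vector.* For an $m'$-dimensional subspace $\mathcal X$ of the first block, define

$$
r(\mathcal X)=\xi-\Pi_{\mathcal X+\operatorname{span}\{v\}}\xi=x+av+\xi.
$$

Take $\mathcal X=\operatorname{span}\{x_J\}+\mathcal T_{J+1}$. The vector $S\xi$ is independent of $\mathcal X$ and of the columns of $S$ in the first two blocks. Thus $x\ne0$ almost surely and $\mathbb E\|S(x+av)\|^2=m/s$. The Gram matrix in Lemma 5.4 therefore tends to $\operatorname{diag}(0,1,I)$ in probability as $s\to\infty$.

Given the first two blocks of $S$, the coefficient $a$ is a centered normal variable with variance $1/(s\operatorname{dist}(Sv,S\mathcal X)^2)$. Write $Sx_J=S'x_J+\gamma\,Sv/\|Sv\|$. Given $S'$ and $Sv$, the number $\gamma$ is a centered normal variable with variance $\|x_J\|^2/s\ge1/s$. By (2.3), $\mathbb E\|S'x_J\|^2\le s^{-3}$. Hence

$$
\operatorname{dist}(Sv,S\mathcal X)\le\frac{\|Sv\|\,\|S'x_J\|}{|\gamma|}=O(1/s)
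$$

in probability, and so $|a|\to\infty$ in probability. By Lemma 5.4, $(A_0,S,r(\mathcal X))$ is trapped with probability tending to one.

Now fix $s$. By Lemma 3.3 with $J+1$ blocks, and by Lemma 5.2, we can choose a pair $(Z,b_0)$ with the following property. Let $\rho_j$ be the sArnoldi restart vectors of $(Z,b_0,S')$ with restart length $m'$, and let $\mathcal X'=\mathcal K_{m'}(Z,\rho_{2J})$. Then, at a cost of at most $1/s$ in probability, the first $2J+1$ cycles are regular and $(A_0,S,r(\mathcal X'))$ is trapped. We work on this event.

*Step 2: reaching the trapped vector.* Let $\chi(z)=(2-z)(z-1)^{m'}$. The matrix $\chi(B)$ is nonsingular because $B+B^\top\succ4I$. Put $n_j=2J+1-j$, and define

$$
A_t=(I+tZ)\oplus(2)\oplus B,\qquad b_t=b_0\oplus1\oplus t^{n_0m'-1/2}\chi(B)^{-n_0}\xi.
$$

We claim that for $0\le j\le2J$, as $t\to0$, a nonzero multiple of the sHmArnoldi residual $r_j$ has the form

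$$
\tilde r_j=(\rho_j+o(1))\oplus(a_j+o(1))\oplus t^{n_jm'-1/2}\big(\chi(B)^{-n_j}\xi+o(1)\big), \tag{5.2}
$$

where $a_j\ne0$ almost surely. This is clear for $j=0$.

Assume (5.2). A basis of $\mathcal V_{j+1}$ is given by

$$
q_{-1}=\tilde r_j,\qquad q_i=t^{-i}(2I-A_t)(A_t-I)^i\tilde r_j\quad(0\le i\le m'),
$$

and its first $m$ vectors span $\mathcal K_m(A_t,r_j)$. For $i\ge0$, the first block of $q_i$ tends to $Z^i\rho_j$, the second block vanishes, and the third is $O(t^{n_jm'-i-1/2})$. Since $a_j\ne0$, the first $m$ vectors converge to a basis of $\mathcal K_{m'}(Z,\rho_j)+\operatorname{span}\{v\}$. This subspace is fixed by $A_0$, so it is also the limit of $\mathcal U_{j+1}$.

If $j<2J$, then $n_j\ge2$ and $q_{m'}\to Z^{m'}\rho_j$. A multiple of $r_{j+1}$ then equals $q_{m'}$ plus a combination of the other $q_i$ with convergent coefficients. Its limit is $S$-orthogonal to $v$ and to $\mathcal K_{m'}(Z,\rho_j)$. The limit is therefore $\rho_{j+1}+a_{j+1}v$, where

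$$
a_{j+1}=-\frac{\langle S\rho_{j+1},Sv\rangle}{\|Sv\|^2}.
$$

This is almost surely nonzero, because $\rho_{j+1}$ depends only on $S'$. The leading term of the third block comes from $q_{m'}$. This proves (5.2) for $j+1$.

If $j=2J$, then $t^{1/2}q_{m'}\to\xi$ instead. Hence a multiple of $r_{2J+1}$ converges to $r(\mathcal X')$. Since also $A_t\to A_0$, Lemma 5.2 shows that $(A_t,S,r_{2J+1})$ is trapped for all sufficiently small $t$. Choose a deterministic $t$ with $t\|Z\|\le1$ that costs at most $1/s$ in probability. Then $A=A_t$ and $b=b_t$ have the stated properties, with $M(m)=\|B\|$. $\square$

For these matrices, $\delta\ge1$, $\|A^{-1}\|\le1$, and the symmetric part of $A^{-1}$ is at least $M(m)^{-2}I$. The sufficient restriction on $\varepsilon$ in [12, Section 5.3] is therefore met by a value depending only on $m$. For large $s$, Theorem 3.2(i) shows that the assumptions of [12, Theorem 5.4] hold with high probability for a number of cycles proportional to $s$. The method converges geometrically during those cycles and stagnates afterwards. Its failure is caused by reusing the sketch.

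## 6. Conclusions

We have described three stages in the life of a reused sketch. In the worst case, it remains an $\varepsilon$-embedding for order $\varepsilon^2s/m$ cycles, so restarting saves nothing in the sketching dimension. For a Gaussian sketch, the distortion then grows at most about exponentially in $km/s$ for up to $s/4$ cycles, which a sufficiently contractive method can tolerate. Eventually the method can stagnate, however generous the oversampling.

Our examples are strongly graded, and the residual in Theorem 5.5 stagnates at a very small level. They limit what can be proved in exact arithmetic, but they do not predict failure at practical tolerances. The constants in the upper bound are large and have not been optimized. We leave open whether the logarithm in (4.3) can be removed when $s\gg m$, whether the lower bounds extend to $m=1$, and whether Theorem 4.5 holds for sparse sketches.

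## References

[1] S. Ahmadian, E. Cohen, and U. Stemmer, *The cost of compression: Tight quadratic black-box attacks on sketches for $\ell_2$ norm estimation*, arXiv:2507.16345, 2025.

[2] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.

[3] O. Ben-Eliezer, R. Jayaram, D. P. Woodruff, and E. Yogev, *A framework for adversarially robust streaming algorithms*, J. ACM, 69 (2022).

[4] Y. Cherapanamjeri and J. Nelson, *On adaptive distance estimation*, NeurIPS, 2020.

[5] E. Cohen and U. Stemmer, *No escape from the quadratic barrier: Adaptive attacks on linear $\ell_2$ sketches*, arXiv:2610.25008, 2026.

[6] S. Dasgupta and A. Gupta, *An elementary proof of a theorem of Johnson and Lindenstrauss*, Random Structures Algorithms, 22 (2003), pp. 60–65.

[7] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, pp. 317–366.

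[8] G. E. Forsythe, *On the asymptotic directions of the $s$-dimensional optimum gradient method*, Numer. Math., 11 (1968), pp. 57–76.

[9] A. Frommer, S. Güttel, and M. Schweitzer, *Convergence of restarted Krylov subspace methods for Stieltjes functions of matrices*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 1602–1624.

[10] A. Greenbaum, V. Pták, and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 465–469.

[11] N. L. Guidotti, P.-G. Martinsson, J. A. Acebrón, and J. Monteiro, *Accelerating a restarted Krylov method for matrix functions with randomization*, arXiv:2503.22631, 2025.

[12] S. Güttel, J. Liu, and L. Nyman, *Sketch-and-restart: Randomized sketching in quadrature-based restarting for matrix functions*, arXiv:2607.10354, 2026.

[13] M. Hardt and D. P. Woodruff, *How robust are linear sketches to adaptive inputs?*, STOC, 2013.

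[14] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[15] D. Leventhal and A. S. Lewis, *Randomized methods for linear constraints: Convergence rates and conditioning*, Math. Oper. Res., 35 (2010), pp. 641–654.

[16] E. Vecharynski and J. Langou, *Any admissible cycle-convergence behavior is possible for restarted GMRES at its initial cycles*, Numer. Linear Algebra Appl., 18 (2011), pp. 499–511.

[17] D. P. Woodruff and S. Zhou, *The adversarial robustness of sketching and streaming algorithms*, arXiv:2607.14432, 2026.

[18] X. Yuan and G. Wu, *Randomized Krylov subspace methods for shifted linear systems*, arXiv:2610.34964, 2026.

[19] *Sketched tensor-train DGMRES for singular linear systems*, arXiv:2612.34703, 2026.
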